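# Data Auctions With Privacy Externality: A Counterexample and a Short Proof of a Corrected Guarantee

Claude

*Autonomous unpublished manuscript*

***Abstract*—The main theorem of Zhang, Yang, He, Li, and Zhang (2021) asserts that their differentially private data auction (DPDA) meets a given accuracy requirement at a cost within an explicit factor $\alpha$ of the optimum. We show that this statement is false, already for three workers. Under their canonical noise rule, attaining the factor $\alpha$ is NP-hard. We then give a short proof of a corrected statement. If the workers are sorted by bid and the noise scale is fixed by the accuracy requirement, both conclusions hold on every instance, with the same formula for $\alpha$ and the same benchmark. The cost here is the total privacy cost of the winners, not the total payment. The corrected auction is truthful and individually rational if no worker is indispensable or the valuations have a public upper bound. For bid order with the original noise rule, we prove accuracy, the ratio $\alpha$ when the weights are sufficiently small, and the tight ratio $\alpha^2$ when no worker is indispensable.**

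***Index Terms*—Crowdsensing, differential privacy, procurement auction, approximation ratio.**

## I. Introduction

### A. Motivation

A crowdsensing platform that buys private data must decide whom to recruit and how much noise the recruits may add. Zhang *et al.* [1] tie these decisions together through the *canonical* rule, under which the noise scale equals the total weight of the workers left out. Each winner's privacy loss then depends on who else wins.

Their auction, DPDA, solves a fractional relaxation and recruits workers in sorted order until the cost reaches the fractional optimum. Their main result [1, Theorem 4] says that the outcome is accurate and $\alpha$-approximate. As described in [1], the proof transforms the relaxation into an equivalent problem and identifies a hidden monotonicity property there.

**This theorem cannot be proved as stated, and what we prove is a corrected version.** There are two obstacles.

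- *Sorting Order.* Algorithm 2 of [1] sorts by bid times weight, whereas the discussion of payments and the proof of individual rationality treat the workers as sorted by bid. The first order can violate the accuracy requirement.
- *Rounding.* The cost is a ratio. Rounding the last winner up to a whole worker raises the numerator and also lowers the denominator, which is the noise scale. The factor $\alpha$ always covers the first effect, but need not cover both.

### B. Summary of Main Contributions

- *A Short Proof of the Corrected Theorem.* With bid order and a fixed noise scale, both conclusions of [1, Theorem 4] hold for the privacy cost, for all positive weights and bids (Theorem 2). The proof rests on one termwise inequality (Lemma 1). It needs no change of variables, auxiliary optimization problem, or duality.
- *Incentives.* Threshold payments make this auction truthful and individually rational if no worker is indispensable or the valuations have a public bound (Theorem 1). Under the feasibility assumption of [1], the guarantees extend to workers with individual privacy requirements (Corollary 2).
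- *The Original Noise Rule.* In bid order, DPDA is always accurate. Its ratio is at most $\alpha$ under an explicit small-weight condition, and at most $\alpha^2$ if no worker is indispensable (Theorem 3).
- *Why a Correction Is Needed.* In either order, DPDA can exceed the ratio $\alpha$, and no payments make it truthful (Proposition 1). Unless P = NP, no polynomial-time algorithm attains $\alpha$ on all instances with canonical noise (Theorem 4).

### C. Related Work

Ghosh and Roth [2] introduced auctions for differential privacy. For equal weights, they let the accuracy target determine the privacy level and then run an ordinary procurement auction. Our correction carries their idea over to unequal weights. Dandekar, Fawaz, and Ioannidis [3] introduced the weighted model and the canonical rule, and analyzed a budget-constrained auction through its fractional relaxation. Cummings *et al.* [4] studied truthful cost minimization under a variance constraint in a different model.

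Our tools are classical. The greedy solution of the fractional knapsack problem is due to Dantzig [5], and Csirik *et al.* [6] analyzed greedy algorithms for the minimum knapsack problem. Monotone allocations and threshold payments come from Myerson [7] and Archer and Tardos [8].

We know of no other proof of the theorem of [1] and no earlier correction. Its proof appears in a supplement that was not available to us, so our comparison relies on the description in the main text. The counterexamples depend only on the published definitions and statements.

Section II gives the model, and Sections III and IV prove the positive results. Section V contains the counterexamples and the hardness result, and Section VI concludes.

## II. Privacy-Preserving Data Aggregation

### A. Crowdsensing Auction Model

We use the model of [1] and write $[j]=\{1,\dots,j\}$. Worker $i\in[N]$ has data $d_i\in[0,1]$, a public weight $w_i>0$, and a private valuation $v_i>0$ per unit of privacy loss. The weights sum to one, and $w(S)=\sum_{i\in S}w_i$.

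Worker $i$ bids $b_i>0$. If she is paid $p_i$ and her privacy loss is $\epsilon_i$, her utility is $p_i-v_i\epsilon_i$. Losers have $p_i=\epsilon_i=0$. An auction is *truthful* if bidding $v_i$ always maximizes her utility, and *individually rational* if bidding $v_i$ always gives nonnegative utility.

We identify a set of workers with its indicator vector. For $\mathbf x\in[0,1]^N$, let
$$B(\mathbf x)=\sum_i b_iw_ix_i,\qquad R(\mathbf x)=\sum_i w_i(1-x_i).$$

### B. Privacy Versus Accuracy

Given a nonempty winner set $S$ and a scale $\sigma>0$, the platform releases
$$r=\sum_{i\in S}w_id_i+Z,$$
where $Z$ has the Laplace density $e^{-|z|/\sigma}/(2\sigma)$. The winners generate $Z$ jointly by the protocol of [1, Algorithm 1], which accepts any $\sigma$ as input.

Changing the data of winner $i$ shifts $r$ by at most $w_i$, and so changes its density by a factor of at most $e^{w_i/\sigma}$. Her differential privacy loss from the release is therefore $\epsilon_i=w_i/\sigma$ [9].

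The *distortion* $\delta$ is the largest mean squared error of $r$ as an estimate of $\sum_{i\in[N]}w_id_i$. The largest absolute bias is $R(S)$ and the variance is $2\sigma^2$. Hence
$$\delta=R(S)^2+2\sigma^2,\qquad \text{cost}:=\sum_{i\in S}b_i\epsilon_i=\frac{B(S)}{\sigma}.\tag{1}$$

The accuracy requirement is $\delta\le\Delta$. We take $0<\Delta<3$, since otherwise no worker is needed, and put
$$D=\sqrt{\Delta/3},\qquad W=1-D.$$
The canonical scale is $\sigma=R(S)$, and the *fixed* scale is $\sigma=D$. For either choice, (1) gives
$$\delta\le\Delta\iff R(S)\le D\iff w(S)\ge W.\tag{2}$$
A worker with $w_i>D$ belongs to every accurate set, and we call her *indispensable*.

## III. Incentive Mechanism: Privacy-Passive Workers

### A. Mathematical Formulation

The canonical cost is $F=B/R$, with $F=\infty$ when $R=0$. The benchmark of [1] and its relaxation are
$$\mathrm{OPT}=\min_{\mathbf x\in\{0,1\}^N,\ R(\mathbf x)\le D}F(\mathbf x),\qquad C=\min_{\mathbf x\in[0,1]^N,\ R(\mathbf x)\le D}F(\mathbf x).$$
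Clearly $C\le\mathrm{OPT}$.

DPDA numbers the workers in sorted order, selects $[k]$ for the least $k$ with $F([k])\ge C$, and uses the canonical scale. We call sorting by increasing $b_i$ *bid order*, and sorting by increasing $b_iw_i$ *product order*. Ties are broken by the workers' original indices.

Theorem 4 of [1] asserts that DPDA has $\delta\le\Delta$ and cost at most $\alpha\,\mathrm{OPT}$, where
$$\alpha=\frac{(b_k+C)w_k}{C\sum_{i\ge k}w_i-\sum_{i<k}b_iw_i}\ge1.\tag{3}$$

### B. Mechanism Design

The following assumption is used only for the payments.

*Assumption 1:* Either no worker is indispensable, or all valuations and bids are at most a public bound $\bar v$.

**Algorithm 1: Fixed-Noise DPDA**

1. Sort the workers by bid, and select the shortest prefix of weight at least $W$.
2. Use the noise scale $\sigma=D$.
3. For each worker $i$, scan the *other* workers in bid order. Let $\tau_i$ be the bid of the worker at which their cumulative weight first reaches $W$. If $i$ is indispensable, let $\tau_i=\bar v$.
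4. Pay each winner $p_i=\tau_iw_i/D$.

Given $D$, this takes $O(N^2)$ arithmetic operations and comparisons. Although Step 1 never computes $C$, it selects the same winners as DPDA in bid order.

*Lemma 1:* In bid order, the index $k$ of DPDA is the least index with $w([k])\ge W$. Moreover, with $P=B([k-1])$ and $\theta=(W-w([k-1]))/w_k\in(0,1]$,
$$CD=P+\theta b_kw_k,\qquad \alpha=1/\theta.\tag{4}$$

*Proof:* Let $m$ be the least index with $w([m])\ge W$. Let $\mathbf x^*=(1,\dots,1,\theta,0,\dots,0)$, where the entry $\theta\in(0,1]$ in position $m$ is chosen so that $R(\mathbf x^*)=D$.

For any $\mathbf x$ feasible for the relaxation, $(b_i-b_m)(x_i-x_i^*)\ge0$ for every $i$. Multiplying by $w_i$ and summing gives
$$B(\mathbf x)-B(\mathbf x^*)\ge b_m\bigl(D-R(\mathbf x)\bigr)\ge0.\tag{5}$$
Thus $\mathbf x^*$ has both the smallest numerator $B$ and the largest denominator $R$. So $C=F(\mathbf x^*)=B(\mathbf x^*)/D$.

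Since $F$ is strictly increasing in each coordinate, $F([j])<C\le F([m])$ for all $j<m$. Hence $k=m$, and the first identity follows. The denominator in (3) is then
$$C(D+\theta w_k)-P=\theta(b_k+C)w_k,$$
which gives the second. □

### C. Analysis of Fixed-Noise DPDA

We begin with the incentive properties.

*Theorem 1:* Under Assumption 1, Algorithm 1 is truthful and individually rational.

*Proof:* The threshold $\tau_i$ does not depend on $b_i$. Whatever worker $i$ bids, her utility is $(\tau_i-v_i)w_i/D$ if she wins and zero if she loses. She wins exactly when the workers ahead of her have total weight below $W$.

If she is not indispensable, she therefore wins when $b_i<\tau_i$ and loses when $b_i>\tau_i$. If she is indispensable, she always wins, and $v_i\le\tau_i$. In both cases, bidding $v_i$ earns $\max\{0,(\tau_i-v_i)w_i/D\}$. □

The next result is the corrected main theorem.

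*Theorem 2:* On every instance, Steps 1 and 2 of Algorithm 1 give $\delta\le\Delta$ and cost at most $\alpha\,\mathrm{OPT}$, where $\alpha\ge1$ is given by (3).

*Proof:* Accuracy follows from $w([k])\ge W$ and (2). By (4), $\alpha=1/\theta\ge1$, and
$$\text{cost}=\frac{P+b_kw_k}{D}\le\frac{P+\theta b_kw_k}{\theta D}=\alpha C\le\alpha\,\mathrm{OPT}.\qquad\square$$

For "small bidders," meaning $C>\beta\max_ib_i$ with $\beta>N$, Corollary 1 of [1] states the ratio $\alpha'=1/(1-k/(\beta+1))$. The corrected auction meets this bound too.

*Corollary 1:* The cost of Algorithm 1 is at most $C+b_k$. For small bidders, it is at most $(1+1/\beta)\,\mathrm{OPT}\le\alpha'\,\mathrm{OPT}$.

*Proof:* By (4), the cost is $C+(1-\theta)w_kb_k/D$, and $(1-\theta)w_k=D-R([k])\le D$. For small bidders, $b_k<C/\beta$. Finally, $1+1/\beta=1/(1-1/(\beta+1))\le\alpha'$. □

*Remarks:*

- The benchmark in Theorem 2 is that of [1]. By (5), $C$ is also a lower bound on the cost of every accurate set at the fixed scale, so the same ratio holds against the best such set. We make no claim against an optimum that chooses both $S$ and $\sigma$ freely.
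- Since $D\ge R([k])$, every winner has at least as much privacy as under the canonical rule. Her privacy loss no longer depends on the other winners.
- The bound concerns the cost (1), which for canonical noise is the objective of [1, problem (14)]. It does not extend to threshold payments. With three equal weights, $D=2/3$, and bids $(1,H,H)$ for $H>1$, we have $\alpha=1$ and $\mathrm{OPT}=1/2$, while the payment is $H/2$ under either noise rule.

### D. Analysis of DPDA With Canonical Noise

Lemma 1 also shows how much of the original statement survives when the noise rule is left unchanged.

*Theorem 3:* In bid order and with canonical noise, DPDA satisfies $\delta\le\Delta$ and $\alpha\ge1$. Its cost has the following bounds.

(a) If $P\ge Cw_k$, the cost is at most $\alpha\,\mathrm{OPT}$. This condition holds whenever
$$w_k\le\frac{\min\{W,D\}}{1+\sqrt\rho},\qquad\text{where }\rho=\frac{\max_ib_i}{\min_ib_i}.\tag{6}$$

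(b) If $w_k\le D$, in particular if no worker is indispensable, the cost is at most $\alpha^2\,\mathrm{OPT}$.

*Proof:* Lemma 1 and (2) give accuracy and $\alpha\ge1$.

(a) Clearing the denominator in (3) and rearranging yields
$$\alpha C\,R([k])-B([k])=(\alpha-1)(P-Cw_k).$$
If $P\ge Cw_k$, the right side is nonnegative, so $R([k])>0$ and $F([k])\le\alpha C$. Under (6), both $W-w_k$ and $D-w_k$ are at least $\sqrt\rho\,w_k$. Since $P\ge b_1(W-w_k)$, we obtain
$$P(D-w_k)\ge b_1\rho\,w_k^2\ge\theta b_kw_k^2.$$
By (4), this gives $PD\ge CDw_k$.

(b) Here $R([k])=D-(1-\theta)w_k\ge\theta D$. By (4), $B([k])\le CD/\theta$. Hence $F([k])\le C/\theta^2=\alpha^2C$. □

## IV. Incentive Mechanism: Privacy-Proactive Workers

Now suppose that worker $i$ also reports a privacy requirement, and has utility $-\infty$ if $\epsilon_i$ exceeds her true requirement $E_i>0$. Let $\mathrm{OPT}'$ be the canonical optimum with the added constraints $\epsilon_i\le E_i$. We apply the feasibility assumption of [1] to the true requirements.

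*Assumption 2:* $\Delta\ge3(w_i/E_i)^2$ for every worker $i$.

Zhang *et al.* design a second auction for this case and leave its approximation ratio open. With fixed noise, a second auction is unnecessary.

*Corollary 2:* Under Assumptions 1 and 2, Algorithm 1, run without regard to the reported requirements, is truthful, individually rational, and accurate. It meets every privacy requirement and has cost at most $\alpha\,\mathrm{OPT}'$.

*Proof:* Assumption 2 says that $w_i/D\le E_i$, so the requirements hold whatever is reported. The utilities are therefore those of Theorem 1. The rest follows from Theorem 2 and $\mathrm{OPT}\le\mathrm{OPT}'$. □

## V. Performance Evaluation in the Worst Case

Throughout this section the noise is canonical. Multiplying all weights, $D$, and $W$ by a common factor leaves feasibility, $\epsilon_i$, $F$, $C$, and $\alpha$ unchanged. We therefore use unnormalized weights, with $W=\sum_iw_i-D$.

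### A. Counterexamples

*Proposition 1:* DPDA has the following failures, each on three workers.

(a) In either order, its cost can exceed $\alpha\,\mathrm{OPT}$.

(b) In either order, no payment rule makes it truthful.

(c) In product order, it can violate the accuracy requirement.

*Proof:* (a) Take weights $(1,2,1)$, bids $(3,4,9)$, and $D=W=2$. After normalization, this is $\Delta=3/4$. The products $b_iw_i$ are $(3,8,9)$, so the two orders agree. Lemma 1 gives $k=2$, $C=7/2$, and $\alpha=2$. DPDA selects $\{1,2\}$ at cost $(3+8)/1=11$. But $\{2\}$ is feasible and costs $8/2=4$, so $\alpha\,\mathrm{OPT}\le8<11$.

(b) In that instance, worker 2 bids 4, has $\epsilon_2=2$, and receives some payment $p$. If she bids 1, she comes first in both orders and wins alone, with $\epsilon_2=1$ and some payment $p'$. Truthfulness at valuation 4 requires $p-8\ge p'-4$. At valuation 1, it requires $p'-1\ge p-2$. Together these give $4\le p-p'\le1$, a contradiction.

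(c) Take weights $(1,1,3)$, bids $(7,8,3)$, and $D=2$. Lemma 1, applied after sorting by bid, gives $C=9/2$. The product order is the listed order, and its first two prefixes cost $7/4$ and $5$. So DPDA selects $\{1,2\}$, which has $R=3>D$. □

Parts (a) and (c) contradict Theorem 4 of [1], and part (b) contradicts its Theorem 2. Reading "cost" as total payment does not avoid (a), because individually rational payments sum to at least the cost.

*Proposition 2:* For every $\alpha\ge1$, the factor $\alpha^2$ in Theorem 3(b) is best possible, even when no worker is indispensable.

*Proof:* Put $\theta=1/\alpha$. Take weights $(1,1,\theta)$, bids $(\eta,1,1)$ with $0<\eta<1$, and $D=1$. By Lemma 1, $k=2$ and (3) equals $1/\theta$. DPDA has cost $(1+\eta)/\theta$, while the feasible set $\{1,3\}$ costs $\eta+\theta$. The quotient tends to $\alpha^2$ as $\eta\to0$. □

### B. Computational Hardness

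Changing only the winner selection cannot restore the claimed guarantee efficiently.

*Theorem 4:* With canonical noise and indispensable workers allowed, it is NP-hard to find an accurate set of cost at most $\alpha\,\mathrm{OPT}$, where $\alpha$ is given by (3) in either order. Moreover, there is a sequence of instances on which $\alpha\to1$ while the ratio of DPDA tends to infinity.

*Proof:* We reduce from Subset Sum, which is NP-complete [10]: given positive integers $a_1\le\dots\le a_n\le T$, decide whether some of the $a_i$ sum to $T$. Let $M=T(T+1)$ and $Q=M+\sum_ia_i$, and take
$$\mathbf w=(a_1,\dots,a_n,M,1),\qquad\mathbf b=(1,\dots,1,1,2Q),\qquad D=T+1.$$
Both orders are the listed order, and $W=Q-T$. Lemma 1 gives
$$k=n+1,\qquad C=\frac{Q-T}{T+1},\qquad\alpha=1+\frac1T,\qquad\alpha C=\frac{Q-T}{T}.$$

A feasible set containing the last worker costs at least $2Q/(T+1)>\alpha C$. Every other feasible set omits the last worker and further workers of total weight $\ell\le T$. These are among the first $n$, because $M>T$. Such a set costs $(Q-\ell)/(\ell+1)$, which equals $C$ if $\ell=T$ and exceeds $\alpha C$ if $\ell\le T-1$.

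Hence, if the Subset Sum instance has a solution, then $\mathrm{OPT}=C$, and the $a_i$ omitted by any $\alpha$-approximate set sum to $T$. Checking that sum decides the instance.

For the last claim, take $n=1$ and $a_1=T$, so that $\mathrm{OPT}=C$. DPDA has $\ell=0$ and cost $Q>(T+1)\,\mathrm{OPT}$, while $\alpha=1+1/T$. Let $T\to\infty$. □

## VI. Conclusion

The approximation theorem of [1] fails as stated because rounding up the last winner also reduces the canonical noise. In bid order, its factor $\alpha$ is the reciprocal of that winner's share in the fractional optimum. Once the noise scale is fixed at $\sqrt{\Delta/3}$, this observation proves the claimed accuracy and privacy-cost ratio on every instance. With canonical noise and bid order, the ratio $\alpha$ holds under (6), and the tight ratio is $\alpha^2$ when no worker is indispensable.

## References

[1] M. Zhang, L. Yang, S. He, M. Li, and J. Zhang, "Privacy-preserving data aggregation for mobile crowdsensing with externality: An auction approach," *IEEE/ACM Trans. Netw.*, 2021, doi: 10.1109/TNET.2021.3056490. Preliminary version in *Proc. ACM MobiHoc*, 2018, pp. 151–160.

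[2] A. Ghosh and A. Roth, "Selling privacy at auction," *Games Econ. Behav.*, vol. 91, pp. 334–346, 2015.

[3] P. Dandekar, N. Fawaz, and S. Ioannidis, "Privacy auctions for recommender systems," *ACM Trans. Econ. Comput.*, vol. 2, no. 3, Art. 12, 2014.

[4] R. Cummings, K. Ligett, A. Roth, Z. S. Wu, and J. Ziani, "Accuracy for sale: Aggregating data with a variance constraint," in *Proc. ITCS*, 2015.

[5] G. B. Dantzig, "Discrete-variable extremum problems," *Oper. Res.*, vol. 5, no. 2, 1957.

[6] J. Csirik, J. B. G. Frenk, M. Labbé, and S. Zhang, "Heuristics for the 0-1 min-knapsack problem," *Acta Cybern.*, vol. 10, no. 1–2, pp. 15–20, 1991.

[7] R. B. Myerson, "Optimal auction design," *Math. Oper. Res.*, vol. 6, no. 1, pp. 58–73, 1981.

[8] A. Archer and É. Tardos, "Truthful mechanisms for one-parameter agents," in *Proc. IEEE FOCS*, 2001, pp. 482–491.

[9] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating noise to sensitivity in private data analysis," in *Proc. TCC*, 2006, pp. 265–284.

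[10] M. R. Garey and D. S. Johnson, *Computers and Intractability: A Guide to the Theory of NP-Completeness*. W. H. Freeman, 1979, problem SP13.
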